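# Tractable Exchangeability Is Nilpotent: A de Finetti Theorem for Every Sliding Statistic of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial exchangeability can make inference tractable when its sufficient statistic takes polynomially many values. For sequences over a finite alphabet, we classify these statistics and characterize the stationary processes that they allow. Our one structural assumption is that the statistic is *sliding*: it can be updated when a symbol is added or removed at either end. Using the Gromov–Grigorchuk theorem, we show that a sliding statistic of polynomial size consists of combinations of ordered pattern counts along a finite automaton, and always admits tractable inference. Our main result is a de Finetti theorem for all these statistics at once. Every stationary partially exchangeable process is a mixture of chain-structured hidden Markov fields, whose finite-dimensional state evolves linearly and selects a member of an extended exponential family. No positivity or mixing is assumed. If the statistic takes $o(n^6)$ values on sequences of length $n$, the components are finite-state Markov sources. The exponent six is sharp.

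## 1 Introduction

A distribution is partially exchangeable with respect to a statistic $T$ when the probability of an assignment depends only on its $T$-value. Niepert and Van den Broeck (2014) identified this property as a source of tractable inference. If $T$ has polynomially many values, and the assignments with a given value that agree with the evidence can be found and counted, then inference is efficient regardless of treewidth. Their tractable statistics are histograms of exchangeable blocks of variables. They ask for a theory of exchangeability comparable to that of conditional independence.

Such a theory has to say which statistics of polynomial size exist and which distributions they allow. The second question is an old one. For symbol counts, de Finetti's theorem gives mixtures of independent sequences. For transition counts, the stationary solutions are mixtures of Markov chains (Freedman 1962). For general statistics there are abstract decompositions into extreme points (Freedman 1962; Lauritzen 1988), but the extreme points have to be identified for each new class of statistics.

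This paper addresses both questions for *sliding* statistics of finite-valued sequences, that is, statistics that can be maintained while symbols enter and leave at either end. Symbol counts, transition counts of any order, inversion counts and weighted sums such as $\sum_i i^kX_i$ are all sliding.

We first show that a sliding statistic has polynomial size exactly when it is a product of unitriangular matrices along a finite automaton (Theorem 1). This step rests on the theorems of Gromov (1981) and Grigorchuk (1988) on polynomial growth.

The main contribution is a de Finetti theorem for every such statistic (Theorem 2). Each ergodic component of a stationary partially exchangeable process carries a hidden vector of bounded dimension. The vector is updated linearly, and it can be recovered from the past alone and from the future alone. Given everything outside an interval, the variables inside follow an extended exponential family determined by the two boundary states. In this setting, therefore, tractable exchangeability is conditional independence given a finite-dimensional latent state.

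When the state is discrete, the component is a Markov chain on that state (Theorem 3). Finitely many states suffice whenever the statistic takes $o(n^6)$ values, and they do not suffice for a statistic with $O(n^6)$ values (Theorem 4). Below this threshold we also obtain a de Finetti theorem for finite sequences, with no stationarity assumption (Corollary 5).

## 2 A Case Study: Ordered Markov Logic

Our results do not refer to a representation language. We illustrate them with Markov logic (Richardson and Domingos 2006), which turns out to supply a normal form for the statistics in question.

### Ordered Markov Logic Networks

An *ordered MLN* is a finite set of weighted quantifier-free formulas over unary predicates and the built-in order $\le$ on the domain $\{1,\dots,n\}$. A world is a word $w_1\cdots w_n$, where $w_i$ lists the truth values of the predicates at $i$. Its log-probability is, up to a constant, the weighted sum of the numbers of true groundings. An example is
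$$-2\qquad y\le x\ \wedge\ z\le x\ \wedge\ \bigl(\mathtt{Smokes}(y)\Leftrightarrow\mathtt{Smokes}(z)\bigr).\tag{1}$$
Encode smoking by $w_i=\pm1$ and put $S_i=w_1+\dots+w_i$. Formula (1) has $\sum_i(i^2+S_i^2)/2$ true groundings, so $\Pr(w)\propto\exp(-\sum_iS_i^2)$.

### Pattern Counts

For a word $p$ of length $k$, the *pattern count* $\binom wp$ is the number of tuples $i_1<\dots<i_k$ with $w_{i_1}\cdots w_{i_k}=p$. We call $k$ its *order*. The number of true groundings of a formula with $c$ variables is an integer combination of pattern counts of order at most $c$. Conversely, every pattern count is a number of true groundings.

A matrix is *unitriangular* if it is upper triangular with ones on the diagonal. Assign an $m\times m$ unitriangular matrix $A_e=I+B_e$ to each symbol $e$, and write $A_w$ and $B_w$ for products along $w$. Expanding the product gives
$$A_w=\sum_{|p|<m}\binom wp B_p.\tag{2}$$
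In the other direction, the pattern counts of order at most $c$ are the coefficients of $\prod_i(1+w_i)$ in the ring of noncommutative polynomials truncated above degree $c$. These products lie in a torsion-free nilpotent group of class at most $c$.

## 3 Sliding Statistics

### Sliding Statistics and Partial Exchangeability

Fix a finite strongly connected directed graph $G$ with a nonempty edge set. Self-loops and multiple edges are allowed. The variables $X_t$ take edges as values, and assignments are paths. A graph with one vertex gives unrestricted sequences. A de Bruijn graph gives the same sequences with the last $k$ symbols stored in the vertex.

Two paths are *parallel* if they have the same length and endpoints. For a statistic $T$ on paths, write $u\sim u'$ if $u,u'$ are parallel and $T(u)=T(u')$. Thus the endpoints are regarded as part of the statistic.

**Definition 1 (Sliding Statistic).** The statistic $T$ is *sliding* if
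$$u\sim u'\iff aub\sim au'b$$
for all parallel $u,u'$ and all paths $a,b$ that can be attached to them. Its *size* $N(n)$ is the number of equivalence classes of paths of length $n$.

The forward implication lets us add symbols, and it is the usual consistency condition for partial exchangeability (Freedman 1962). The backward implication lets us remove them.

**Definition 2 ($T$-Exchangeability).** A distribution on paths of length $n$ is *$T$-exchangeable* if equivalent paths have equal probability. A two-sided process is $T$-exchangeable if this holds on every finite interval.

A *finite cover* of $G$ is a strongly connected graph obtained by choosing a finite set $\Phi$ and a permutation $\pi_e$ of $\Phi$ for each edge. The edge $e:u\to v$ is replaced by the edges $(u,\phi)\to(v,\pi_e(\phi))$. A path of $G$ has a unique lift from each initial $\phi$, which is the run of a finite automaton on that path.

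### Sliding Statistics and Probabilistic Inference

As usual, evidence may restrict each variable to any set of values. We assume an oracle for unnormalized probabilities of full assignments.

**Theorem 1.** *For a sliding statistic $T$, the following are equivalent.*

*(a) $N(n)$ is bounded by a polynomial.*

*(b) There are a finite cover and integer unitriangular matrices $A_e$ on its edges with the following property. Two parallel paths of $G$ are equivalent if and only if their lifts from a common start are parallel and have the same matrix product.*

*(c) Marginal and MPE (most probable explanation) inference take deterministic polynomial time for all $T$-exchangeable distributions.*

*Proof.* Assume (b). By (2), only polynomially many matrices arise from paths of length at most $n$. For each initial vertex, fix one lift of it and scan the variables from left to right. For each current vertex and matrix, store the number of paths consistent with the evidence and one such path. At the end we have a count and a representative for every class that meets the evidence. Summing or maximizing over the classes gives (c), as in Theorem 2 of Niepert and Van den Broeck (2014).

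Assume (c), and answer every query of the MPE algorithm with weight 1. If it leaves two classes unqueried, we can give weight 2 to one that does not contain its output. It therefore makes at least $N(n)-1$ queries, which gives (a).

The implication from (a) to (b) is proved in Appendix A. ∎

### Markov Logic Case Study

By (2), the matrix in (b) consists of integer combinations of grounding counts. Hence every tractable sliding statistic is the sufficient statistic of an ordered MLN with linearly tied weights, together with the endpoints, once the state of a finite automaton is added as a unary attribute. Niepert and Van den Broeck derive exchangeability from MLN syntax. For sliding statistics, Theorem 1 recovers the syntax from tractable exchangeability.

## 4 A General de Finetti Theorem

Let $T$ be sliding and of polynomial size, and let $\tilde G$ be the cover constructed in Appendix A. Parallel paths of $\tilde G$ are equivalent when their projections are. For a process $X$ on $\tilde G$, let $V_t$ be the initial vertex of the edge $X_t$, and let $\sigma$ be the shift.

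### State-Space Specifications

A *feature* is a linear combination of pattern counts on $\tilde G$ that is constant on equivalence classes.

**Definition 3 (State-Space Specification).** A *specification* consists of

- real $m\times m$ unitriangular matrices $M_e$, with $M_w=M_{w'}$ whenever $w\sim w'$;
- for each row vector $y\in\mathbb R^m$, features $F_1^y,\dots,F_r^y,F^y$ whose order is bounded independently of $y$.

Its *bridge law* of length $n$ from $(v,y)$ to $(v',y')$ is defined in three steps.

1. Take the paths $w$ of length $n$ from $v$ to $v'$ with $yM_w=y'$.
2. Keep those that lexicographically maximize $(F^y_1(w),\dots,F^y_r(w))$.
3. Give them probabilities proportional to $\exp F^y(w)$.

Step 2 is the effect of sending weights to infinity at different rates. The bridge law thus belongs to the closure of an exponential family.

### Representation of Stationary Processes

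**Theorem 2.** *Let $T$ be a sliding statistic of polynomial size. The stationary $T$-exchangeable processes on $G$ are exactly the projections of mixtures of stationary ergodic $T$-exchangeable processes on $\tilde G$.*

*Moreover, there is a specification, depending only on $T$, such that a stationary ergodic process $X$ on $\tilde G$ is $T$-exchangeable if and only if it has a state $Y_t=Y(\sigma^tX)\in\mathbb R^m$ for which, almost surely:*

*(i) $Y_{t+1}=Y_tM_{X_t}$.*

*(ii) $Y_t$ is a function of $(X_i)_{i<t}$, and also a function of $(X_i)_{i\ge t}$.*

*(iii) For all $s<t$, the law of $X_s\cdots X_{t-1}$ given all the other variables is the bridge law from $(V_s,Y_s)$ to $(V_t,Y_t)$.*

In particular, the inside and the outside of an interval are conditionally independent given its two boundary states. For symbol counts the matrices are the identity and $Y$ is a constant, and we recover de Finetti's theorem.

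The proof is in Appendix B. It attaches to each local change of $X$ an element of a nilpotent group. It then shows, along a chain of subgroups, that the log-odds of the change are either excluded by a linear constraint or given by a homomorphism. The state encodes these subgroups and homomorphisms.

The next result describes when the Markov field of Theorem 2 is an ordinary Markov chain.

**Theorem 3.** *Let $X$ be a stationary ergodic $T$-exchangeable process on $\tilde G$. Let $Y$ be the state constructed for Theorem 2, and put $Q_t=(V_t,Y_t)$.*

*(a) Suppose that the law of $Y_0$ has an atom. Then $Q_t$ takes countably many values, and the past and future of $X$ are independent given $Q_0$. Among such processes, the law of $X$ is determined by any single atom of $Q_0$.*

*(b) The hypothesis of (a) holds whenever the past and future of $X$ have finite mutual information.*

*(c) Either $X$ is a Markov chain on the finite graph $\tilde G$, or it has a nontrivial count with bounded fluctuations. The latter means that there are real edge weights $\varphi$, with nonzero sum on some cycle of edges used by $X$, such that the variables $\sum_{0\le i<n}\varphi(X_i)$ form a tight family.*

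The proof is in Appendix C.

### Markov Logic Case Study

The state can be continuous. Encode smoking by $0/1$ and consider
$$T=\Bigl(S_n,\ \sum_iS_i,\ \sum_i iS_i,\ \sum_iS_i^2\Bigr),$$
a sliding statistic built from formulas with three variables. Let $\alpha\in(0,1)$ be irrational, let $U$ be uniform on $[0,1)$, and put
$$X_t=\lfloor(t+1)\alpha+U\rfloor-\lfloor t\alpha+U\rfloor .$$
The word $X_0\cdots X_{n-1}$ almost surely uniquely minimizes $\sum_i(S_i-i\alpha-U+\tfrac12)^2$, which is a function of $T$. Every word of positive probability is therefore alone in its class, and $X$ is $T$-exchangeable.

This process is aperiodic and has zero entropy, so it does not fall under Theorem 3(a). A natural state is the fractional part of $t\alpha+U$. It satisfies $Y_{t+1}=Y_t+\alpha-X_t$, which is a unitriangular update of $(1,Y_t)$.

## 5 The Finite-State Threshold

### Statistics of Degree Below Six

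The classical de Finetti theorems have finite-state components. We now determine the size up to which this is forced.

**Theorem 4.** *(a) Let $T$ be a sliding statistic with $N(n)=o(n^6)$. Then every stationary $T$-exchangeable process is the projection of a mixture of stationary Markov chains on the finite graph $\tilde G$. The same holds, with $G$ in place of $\tilde G$, if $T$ is a function of pattern counts of order at most two.*

*(b) There is a sliding statistic on binary sequences with $N(n)=O(n^6)$ that allows a stationary ergodic process which is not a mixture of stationary finite-state hidden Markov processes.*

*Proof.* Part (a) is proved in Appendix D. For (b), use symbols $\pm1$ and $T=(S_n,\sum_iS_i,\sum_iS_i^2)$. Adding a symbol at either end changes $T$ by an invertible triangular map, so $T$ is sliding. It has $O(n\cdot n^2\cdot n^3)$ values.

On $\mathbb Z$, let $K(y,y')=e^{-(y^2+y'^2)/2}$ if $|y-y'|=1$, and let $K(y,y')=0$ otherwise. This kernel is symmetric, irreducible and Hilbert–Schmidt. Its top eigenvalue $\kappa>0$ therefore has a strictly positive unit eigenvector $\psi\in\ell^2(\mathbb Z)$. The Markov chain with transitions $K(y,y')\psi(y')/(\kappa\psi(y))$ and initial law $\psi^2$ is stationary and ergodic. Its increments satisfy
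$$\Pr(w)=\kappa^{-n}\sum_y\psi(y)\psi(y+S_n)\exp\Bigl(\frac{(y+S_n)^2-y^2}{2}-\sum_{i=1}^n(y+S_i)^2\Bigr),$$
which is a function of $T(w)$.

The probability of $n$ consecutive symbols $+1$ is positive, and it is at most $e^{-\Omega(n^3)}$. In a finite-state hidden Markov process, a sufficiently long run of positive probability contains a cycle of hidden states, so such runs decay at most exponentially. Our process is thus not of this kind. Being ergodic, it is not a mixture of stationary processes of this kind either. ∎

**Corollary 5.** *Let $T$ be as in Theorem 4(a). For all $k$ and $\varepsilon>0$ there is an $n_0$ such that the following holds. Under any $T$-exchangeable distribution on paths of length $n\ge n_0$, a window of length $k$ at a uniformly random position is within total variation $\varepsilon$ of a window of one of the mixtures in Theorem 4(a).*

*Proof.* In the second case of Theorem 4(a), first replace $T$ by the list of all pattern counts of order at most two, which is sliding. Suppose that the claim fails along a sequence with $n\to\infty$. Pass to a subsequence on which the laws of randomly placed windows of every length converge. The limits define a stationary process. Marginals on intervals inherit $T$-exchangeability, so this process is $T$-exchangeable, and Theorem 4(a) gives a contradiction. ∎

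### Markov Logic Case Study

Consider ordered MLNs with a fixed set of predicates and two logical variables per formula. Corollary 5 shows that a randomly placed window is asymptotically a mixture of i.i.d. sequences. This holds uniformly in the weights, which may depend on $n$ or be infinite.

The sufficient statistics of three-variable formulas allow more. The process in Theorem 4(b) is a stationary counterpart of the MLN (1). Its hidden state is the running excess of smokers over non-smokers, and it cannot be replaced by a finite state.

## 6 Discussion and Conclusion

The ability to remove symbols cannot be dropped from our assumptions. For any $B\subseteq\mathbb N$, record the number of ones in a binary word, the first and last positions of a one, and the number of gaps between consecutive ones whose length is in $B$. This statistic has $O(n^4)$ values and can be updated when symbols are added. It allows the renewal process with gap law proportional to $2^{-g}(1+\mathbf 1_B(g))$, which is not finite-state unless $B$ is eventually periodic.

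There are three further limitations. For a continuous state we prove the Markov field property, but we do not prove that past and future are independent given the state at a single time. Corollary 5 comes without a rate. Finally, our results concern sequences and do not cover binary relations.

### Earlier Representation Theorems

The reduction to ergodic components is due to Freedman (1962), and the excursion argument in Appendix C is that of Diaconis and Freedman (1980). For transition counts, the latter need only recurrence in place of stationarity, and Halberstam and Hutchcroft (2024) treat the transient case. Statistics with values in commutative semigroups were analyzed by Ressel (1985) and Lauritzen (1988). Counts on subshifts were studied by Petersen and Schmidt (1997) and by Aaronson, Nakada and Sarig (2006).

The closest noncommutative results concern positive harmonic functions. Margulis (1966) treats nilpotent groups when the steps generate the group as a semigroup, which never happens here because length is recorded. Gnedin and Olshanski (2009) prove a de Finetti theorem for a fixed weight per inversion. Benoist (2021) classifies the extremal positive harmonic functions on the Heisenberg group, without stationarity, and shows that his classification fails for a nilpotent group of rank four. Theorem 4(b) is a stationary example in the same spirit. We know of no earlier characterization of the stationary laws for all nilpotent statistics.

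Several ideas in our proof have precedents. Descriptions by a subgroup and a character occur in Kirillov's orbit method (see Corwin and Greenleaf 1990) and in Raugi's (2007) work on skew products. Minimizing a stabilizer follows the construction of the algebraic hull of a cocycle (Zimmer 1984). Comparing distant local changes is familiar from the theory of canonical Gibbs measures (Georgii 1979).

### Lifted Inference and Exchangeability

Exchangeable variable models (Niepert and Domingos 2014) and orbit-based inference (Holtzen, Millstein and Van den Broeck 2019) obtain their statistics from permutations of the variables. The statistics studied here need not come from any such permutation. Within the sliding class, Theorem 1 lists all the tractable ones, and Theorem 2 identifies the conditional independence that they impose on stationary processes.

## Appendix A: Continued Proof of Theorem 1

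We use Grigorchuk's (1988) extension of Gromov's theorem: *a finitely generated cancellative semigroup of polynomial growth has a group of fractions, and this group is virtually nilpotent.*

We also use standard facts about a finitely generated virtually nilpotent group (Segal 1983). It has a torsion-free nilpotent normal subgroup of finite index. All its subgroups are finitely generated. If it is torsion-free and nilpotent, it embeds in a group of integer unitriangular matrices.

**Lemma 6.** *Let $T$ be sliding and of polynomial size, and let $o$ be a vertex. The monoid of classes $[w]$ of closed paths at $o$ embeds in its group of fractions $\Gamma$, the* loop group*, which is finitely generated and virtually nilpotent. There is a multiplicative labelling $\rho$ of all paths by elements of $\Gamma$ such that:*

- *$\rho(w)=[w]$ for closed paths at $o$;*
- *parallel paths are equivalent exactly when their labels agree;*
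- *some homomorphism $\ell:\Gamma\to\mathbb Z$ satisfies $\ell(\rho(w))=|w|$ for every closed path.*

*Proof.* Let $q,q'$ be paths from $v$ to $o$, and extend them to nonempty closed paths $a,b$ at $v$. The $2^k$ formal words of length $k$ in $a,b$ fall into polynomially many classes, so two of them are equivalent for large $k$. Cancel their common formal prefix and append a path to $o$. This gives closed paths $s,s'$ at $o$ with
$$qs\sim q's'.\tag{3}$$
For $v=o$ this is Ore's condition. The monoid is cancellative, so it embeds in its group of fractions.

For paths $p,p'$ from $o$ to $v$, equation (3) shows that $[pq][p'q]^{-1}$ does not depend on $q$. Fix paths $\alpha_v:o\to v$ and $\beta_v:v\to o$, both empty for $v=o$. For $w:u\to v$, put
$$\rho(w)=[\alpha_uw\beta_v][\alpha_v\beta_v]^{-1}.$$
Given $w':v\to v'$, we may replace $\beta_v$ by $w'\beta_{v'}$ in this formula, and then $\rho(w)\rho(w')=\rho(ww')$ follows. The statement about equivalence is the sliding property. Length extends from the monoid to $\Gamma$ and gives $\ell$.

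The labels of the edges generate $\Gamma$. Their numerators and denominators generate a finitely generated cancellative monoid of polynomial growth, which generates $\Gamma$ as a group. Grigorchuk's theorem applies. ∎

Choose a torsion-free nilpotent normal subgroup $\Gamma'$ of finite index. Let $\tilde G$ be the cover with $\Phi=\Gamma/\Gamma'$ in which $e$ acts by right multiplication by $\rho(e)$. It is strongly connected, because the closed paths at $o$ map onto this finite group. Equivalent paths have parallel lifts from any common start.

The induced statistic on $\tilde G$ is sliding and of polynomial size. Its monoid of closed paths at $(o,1)$ embeds in $\Gamma'$, so its loop group is torsion-free and nilpotent. Apply Lemma 6 to $\tilde G$ and embed this loop group in a group of integer unitriangular matrices. This proves (b). ∎

## Appendix B: Proof of Theorem 2

From now on, $\Gamma$ and $\rho$ refer to $\tilde G$. The group $\Gamma$ is torsion-free and nilpotent. Let $r$ be its Hirsch length.

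A stationary process on $G$ lifts to a stationary process on $\tilde G$ by choosing an independent uniform element of $\Phi$ at time zero. Both lifting and projection preserve $T$-exchangeability.

Let a stationary process be $T$-exchangeable, and let $u\sim u'$. Exchanging $u$ and $u'$ on a fixed interval preserves the law, as one checks on cylinders. It also preserves all limiting frequencies of words. These frequencies determine the ergodic component, so almost every component gives $u$ and $u'$ equal probability. This proves the first assertion of the theorem.

Bridge laws are constant on equivalence classes, so (iii) implies $T$-exchangeability. It remains to construct the state for a stationary ergodic $T$-exchangeable law $P$. Statements about a path $x$ below hold for $P$-almost every $x$.

### Moves

Define $g_0=1$ and $g_{t+1}=g_t\rho(x_t)$ for all $t\in\mathbb Z$. A *move* replaces $u=x_{[s,t)}$ by a parallel path $w$. Its *discrepancy* and *odds* are
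$$d=g_s\,\rho(w)\,g_t^{-1},\qquad f=\frac{P(w\mid x\text{ outside }[s,t))}{P(u\mid x\text{ outside }[s,t))}\in[0,\infty).$$
Let $\iota$ be the involution of path space that exchanges $u$ and $w$ on $[s,t)$. On the event $x_{[s,t)}=u$, the odds equal the density with respect to $P$ of the absolutely continuous part of $\iota P$. There are countably many moves. We use four elementary facts.

- **(M1)** Enlarging the interval changes neither $d$ nor $f$. Shifting time conjugates $d$ and preserves $f$. Moves on disjoint intervals can be combined, and their discrepancies multiply in temporal order.
- **(M2)** If $d=1$, then $f=1$. This is $T$-exchangeability.
- **(M3)** For any fixed null set, almost surely no move with $f>0$ leads into that set.
- **(M4)** A shift-equivariant random set of times is almost surely empty or infinite. Otherwise its least element would be uniformly distributed on $\mathbb Z$.

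**Lemma 7.** *Fix $k$ replacements $u_i\to w_i$ and place them at times $t_1<\dots<t_k$. On the event that all are applicable, let $f_i$ be their odds and $f$ the odds of the combined move. As the gaps between the times tend to infinity, $f-\prod_if_i$, set to zero off this event, tends to zero in probability.*

*Proof.* Let $\iota_i$ be the involutions, and regard $f_i$ and $f$ as densities on the whole space. Fix $\varepsilon>0$. Choose $\kappa\ge1$ and sets $C_i^*$ of probability at least $1-\varepsilon$ on which $f_i\le\kappa$ and the singular part of $\iota_iP$ vanishes.

Fix $0<\delta<\varepsilon$. Approximate $C_i^*$ by a set $C_i$ depending on finitely many coordinates, with respect to $P+\iota_iP$. Approximate $f_i\mathbf 1_{C_i^*}$ within $\delta$ in $L^1(P)$ by a function $\phi_i\in[0,\kappa]$ of finitely many coordinates. We can arrange that $P(C_i)\ge1-2\varepsilon$ and that, in total variation norm,
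$$\|\mathbf 1_{C_i}\,\iota_iP-\phi_iP\|\le\delta.$$
By stationarity, these choices can be made once and translated to the times $t_i$.

For large gaps, $\iota_j$ does not affect $C_i$ or $\phi_i$ when $j\ne i$. The operators $\mathbf 1_{C_i}\iota_i$ and $\phi_i$ on signed measures then commute with those of other indices, and their norms are at most $\kappa$. Telescoping gives
$$\Bigl\|\mathbf 1_{\cap_iC_i}\,\iota_1\cdots\iota_kP-\prod_i\phi_i\,P\Bigr\|\le k\kappa^{k-1}\delta.$$
Take absolutely continuous parts. The integral of $|f-\prod_if_i|$ over $\bigcap_i(C_i\cap C_i^*)$ is at most $2k\kappa^{k-1}\delta$, and this set has probability at least $1-3k\varepsilon$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### Equivariant Characters

A *character* is a homomorphism to $(\mathbb R,+)$. An *equivariant pair* is a measurable choice of a subgroup $K_x\le\Gamma$ and a character $\lambda_x$ of $K_x$ such that
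$$K_{\sigma x}=g_1^{-1}K_xg_1,\qquad \lambda_{\sigma x}(g_1^{-1}ag_1)=\lambda_x(a).$$
We usually omit $x$. Since $\Gamma$ has countably many subgroups, ergodicity places $K_x$ in a single conjugacy class.

We encode pairs as vectors, using the Mal'cev correspondence (Corwin and Greenleaf 1990, Chapter 5). Let $\mathfrak g$ be the Lie algebra of the real Mal'cev completion of $\Gamma$. For $K\le\Gamma$, the set $\log K$ spans a subalgebra $\mathfrak k$ and additively generates a lattice in it. A character $\lambda$ of $K$ induces a linear functional on $\mathfrak k$ that vanishes on $[\mathfrak k,\mathfrak k]$. For a basis $v_1,\dots,v_j$ of the lattice, put
$$\xi=\bigwedge_{i=1}^j(v_i,\lambda(v_i)),\qquad \operatorname{code}(K,\lambda)=\xi\otimes\xi\ \in\ W:=\Bigl(\bigwedge(\mathfrak g\oplus\mathbb R)\Bigr)^{\otimes2}.$$
The code does not depend on the basis, and it determines $\mathfrak k$ and $\lambda$. It also determines $K$ if $K$ is *isolated*, meaning that $a^n\in K$ with $n\ge1$ implies $a\in K$.

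Let $g\in\Gamma$ act on the right by $\operatorname{Ad}(g^{-1})$ on $\mathfrak g$ and trivially on $\mathbb R$. The induced action on $W$ is unitriangular in a suitable basis. The code $Z$ of an equivariant pair satisfies
$$Z(\sigma x)=Z(x)\cdot\rho(x_0).\tag{4}$$

**Lemma 8.** *A measurable solution of (4) is a function of $(x_t)_{t\ge0}$, and also a function of $(x_t)_{t<0}$.*

*Proof.* We recover the coordinates in order. By triangularity, the increment $\Delta_t=Z_j(\sigma^tx)-Z_j(x)$ is determined by $x_{[0,t)}$ and the earlier coordinates of $Z(x)$. By the ergodic theorem, the averages of $\arctan(c+\Delta_t)$ over $t\ge0$ converge to
$$\int\arctan\bigl(c-Z_j(x)+Z_j(x')\bigr)\,dP(x').$$
This holds simultaneously for all real $c$, because $\arctan$ is Lipschitz. The limit is strictly increasing in $c$, so $Z_j(x)$ is the unique $c$ for which it equals $\mathbb E\arctan Z_j$. The argument for negative times is the same. ∎

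**Lemma 9.** *There is a list of at most $r$ equivariant pairs such that the common stabilizer $H_x$ of their codes fixes the code of every equivariant pair. The subgroup $H_x$ is equivariant and isolated, and it contains the center of $\Gamma$.*

*Proof.* Stabilizers in a unipotent representation are isolated. A proper inclusion between isolated subgroups strictly changes the Hirsch length. Start with the empty list. If the current stabilizer moves the code of some equivariant pair with positive probability, it does so almost surely by ergodicity, and we add that pair. This happens at most $r$ times. The center acts trivially on $W$. ∎

We will repeatedly use the following consequence.

- **(E)** Let $K^-\triangleleft K\le H$ be equivariant subgroups with $K/K^-\cong\mathbb Z$. Every equivariant character of $K^-$ is invariant under conjugation by $K$. For each $x$ it therefore extends to a character of $K_x$. The extensions differ by the real multiples of the quotient map to $\mathbb Z$.

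### Balanced Subgroups

A move is *in* $K$ if its discrepancy lies in $K$. A *barrier* for an equivariant subgroup $K$ is a nonzero equivariant character $\lambda$ of $K$ such that $\lambda(d)\le0$ for all moves in $K$. We call $K$ *balanced* if it has no barrier. The next lemma is the core of the proof.

**Lemma 10.** *If $K\le H$ is equivariant and balanced, then it has an equivariant character $\chi$ such that $f=e^{\chi(d)}$ for every move in $K$.*

*Proof.* We use induction on the Hirsch length of $K$. The trivial group is covered by (M2).

Otherwise, fix a representative $K_*$ of the conjugacy class of $K$. Its normalizer acts unipotently on the nonzero lattice $\operatorname{Hom}(K_*,\mathbb Z)$, so it fixes a surjection onto $\mathbb Z$. Transporting this surjection by conjugation gives an equivariant surjection $\tau:K\to\mathbb Z$. Let $K^-=\ker\tau$, and call $\tau(d)$ the *type* of a move in $K$. Neither $\tau$ nor $-\tau$ is a barrier. By ergodicity, moves of positive type and moves of negative type both exist almost surely.

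*Step 1: $K^-$ is balanced.* Suppose that $\lambda$ is a barrier for $K^-$. By (E), its extensions to $K_x$ have the form $\lambda_\theta=\lambda_0+\theta\tau$. For a move $\mu$ of nonzero type, define its *root* $\theta(\mu)$ by
$$\lambda_\theta(d_\mu)=\tau(d_\mu)\,\bigl(\theta-\theta(\mu)\bigr).$$
Differences of roots depend neither on the choice of $\lambda_0$ nor on the origin of time.

Among the moves with the same type and interval length as $\mu$, infinitely many have root at most $\theta(\mu)$. Otherwise the moves of least root in this class would single out a finite nonempty set of times, contrary to (M4). Likewise, infinitely many have root at least $\theta(\mu)$.

Let $\mu$ have type $k>0$ and let $\nu$ have type $-l<0$. Suppose that $\theta(\mu)<\theta<\theta(\nu)$ for some $\theta$. We can then choose $l$ moves of type $k$ and $k$ moves of type $-l$, on pairwise disjoint intervals, all with $\lambda_\theta(d)>0$. Their combination is a move in $K^-$ with $\lambda(d)>0$, which is impossible.

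Thus every root of negative type is at most every root of positive type. The infimum $\theta^*$ of the roots of positive type is finite, and $\lambda_{\theta^*}$ is nonpositive on all moves in $K$. This character does not depend on $\lambda_0$, so it is equivariant. It is a barrier for $K$, a contradiction.

By induction, $K^-$ has an equivariant character $\chi$ that gives the odds of all moves in $K^-$.

*Step 2: for moves $\mu,\nu$ of types $k>0$ and $-l<0$,*
$$f_\mu^{\,l}\,f_\nu^{\,k}=\exp\chi(d_\mu^{\,l}d_\nu^{\,k}).\tag{5}$$
Write $b$ for the left side and $a$ for the right side, and suppose that (5) fails with positive probability. By countability and stationarity, we can fix an interval $[0,R)$, paths $u,w,w'$, types $k,-l$, numbers $0<\beta<\alpha$, and an event $B$ of positive probability on which the following hold:

- $x_{[0,R)}=u$, and the moves $u\to w$ and $u\to w'$ are in $K$ and have types $k$ and $-l$;
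- a specified one of $a,b$ is at least $\alpha$, and the other is at most $\beta$.

Put $j=k+l$. Applying the ergodic theorem repeatedly, choose times $t_1<\dots<t_j$ with arbitrarily large gaps such that $B^*=\bigcap_i\sigma^{-t_i}B$ has probability at least $P(B)^j/2$.

For each of the $j$ cyclic intervals $A$ of length $l$ in $\{1,\dots,j\}$, form a combined move. It inserts $w$ at $t_i$ for $i\in A$, and $w'$ at the other $t_i$. On $B^*$ it has type $lk-kl=0$, so its odds $f_A$ are given by $\chi$.

Use any extension of $\chi$ to $K_x$ to split $\log f_A$ into contributions of the individual moves. As $A$ varies, each position receives $w$ exactly $l$ times and $w'$ exactly $k$ times. Hence, on $B^*$,
$$\prod_Af_A=\prod_ia(\sigma^{t_i}x).$$
On the other hand, Lemma 7 and the tightness of the individual odds show that
$$\mathbf 1_{B^*}\Bigl(\prod_Af_A-\prod_ib(\sigma^{t_i}x)\Bigr)\longrightarrow0$$
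in probability as the gaps grow. But the products of the $a$'s and of the $b$'s differ by at least $\alpha^j-\beta^j$ on $B^*$. This contradiction proves (5).

*Step 3: extending $\chi$.* By (5), all moves of nonzero type have positive odds. Let $\chi_0$ be any extension of $\chi$ to $K_x$. Equation (5) says that
$$\frac{\log f_\mu-\chi_0(d_\mu)}{\tau(d_\mu)}$$
takes the same value for any move of positive type and any move of negative type. Both kinds exist, so it has a single value $\theta$. The character $\chi_0+\theta\tau$ gives the odds of all moves in $K$. It is the only extension that does so, and it is therefore equivariant. ∎

### Construction of the State

Put $H_1=H$. For $i=1,\dots,r$, let $\lambda_i$ be a barrier for $H_i$ if there is one, let $\lambda_i=0$ otherwise, and put $H_{i+1}=\ker\lambda_i$. Each barrier lowers the Hirsch length, so $H_{r+1}$ is balanced. Let $\chi$ be its character from Lemma 10. All these subgroups are isolated.

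Let $Y\in W^{2r+1}$ consist of the codes from Lemma 9, padded with zeros to $r$ entries, followed by the codes of
$$(H_1,\lambda_1),\ \dots,\ (H_r,\lambda_r),\ (H_{r+1},\chi).$$
Let $M_e$ be the action of $\rho(e)$ on $W^{2r+1}$. The stabilizer of $Y$ is $H$. Properties (i) and (ii) follow from (4) and Lemma 8.

Consider a move on $[0,n)$ from $x$ to $x'$ with $f>0$. By (M3), the path $x'$ has all the almost sure properties established so far. It shares the past before time $0$ and the future from time $n$ with $x$. By (ii), it has the same $Y_0$ and $Y_n$. Hence $d$ fixes $Y_0$, that is, $d\in H_1$.

The two paths also have the same pairs $(H_i,\lambda_i)$, and the reverse move has discrepancy $d^{-1}$. If $d\in H_i$, then both $\lambda_i(d)$ and $\lambda_i(d^{-1})$ are nonpositive, so $d\in H_{i+1}$. Together with Lemma 10, this shows that every move on $[0,n)$ satisfies
$$f=\begin{cases}e^{\chi(d)}&\text{if }d\in H_{r+1},\\0&\text{otherwise.}\end{cases}\tag{6}$$

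It remains to express (6) through features. Given a pair $(K,\lambda)$, choose a weak Mal'cev basis $v_1,\dots,v_r$ of $\mathfrak g$ whose first $j$ vectors span $\mathfrak k$. The map
$$(s_1,\dots,s_r)\mapsto\log\prod_i\exp(s_iv_i)$$
is polynomial with a polynomial inverse, and the first $j$ factors parametrize $\exp\mathfrak k$ (Corwin and Greenleaf 1990, Sections 1.1–1.2). Its degree is at most $r$ by the Baker–Campbell–Hausdorff formula. Its inverse then has degree at most $r^{r-1}$ (Bass, Connell and Wright 1982).

The function $F(g)=\sum_{i\le j}s_i(g)\lambda(v_i)$ is therefore a polynomial of bounded degree in $\log g$, and
$$F(ag)=\lambda(a)+F(g)\qquad(a\in K).\tag{7}$$
In a faithful unitriangular representation of $\Gamma$, it is a polynomial of bounded degree in the matrix entries. By (2), applied to tensor powers, $w\mapsto F(\rho(w))$ is a feature of bounded order.

For $y\in W^{2r+1}$, define $F_1^y,\dots,F_r^y,F^y$ in this way from the last $r+1$ entries of $y$, using zero for an entry that is not a code. This specification depends only on $T$.

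A path $w$ passes step 1 of the bridge law exactly when its discrepancy is in $H_1$. Among paths with discrepancy in $H_i$, equation (7) and the barrier property show that the maximizers of $F_i^{Y_0}$ are those with discrepancy in $H_{i+1}$. On the paths that remain, $\exp F^{Y_0}$ is proportional to $e^{\chi(d)}$. By (6), the bridge law is the conditional law on $[0,n)$. Stationarity gives (iii) for all intervals. ∎

## Appendix C: Proof of Theorem 3

**(a)** The event that $Y_0$ is an atom of its law is almost surely preserved by the shift, by (i). It therefore has probability one.

A *return* is a pair $s<t$ with $Q_s=Q_t$. Associate with it the element $a=g_tg_s^{-1}\in H$, for which $\ell(a)=t-s$. Let $L$ be the equivariant subgroup generated by these elements, and let $K=L\cap\ker\ell$.

We claim that $K$ is balanced. Suppose that $\lambda$ is a barrier, and extend it to $L$ by (E). Call $\lambda(a)/\ell(a)$ the *mean* of a return. Differences of means do not depend on the extension.

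Suppose that a return $a$ has smaller mean than a return $b$. By (M4), infinitely many returns of duration $\ell(a)$ have mean at most that of $a$. Delete $\ell(b)$ of these closed paths, chosen disjoint from each other and from $b$, and repeat $b$ a further $\ell(a)$ times. The total length is unchanged, so this is a move. Its discrepancy is a product of $b^{\ell(a)}$ and the inverses of the deleted elements. It lies in $K$ and has $\lambda>0$, which is impossible. All means are thus equal. Then $\lambda$ is a multiple of $\ell$ and vanishes on $K$, a contradiction.

By Lemma 10, the odds of moves in $K$ are given by a character. By (E), this character extends to $L$, so it vanishes on $[L,L]$. Exchanging two adjacent returns to the same state has a commutator in $L$ as its discrepancy. Its odds are therefore 1.

Now condition on $Q_0=q$ for an atom $q$. This event depends only on the past. By recurrence, the future splits into excursions from $q$. We have just shown that they are exchangeable conditionally on the past. Their empirical law is deterministic by ergodicity. By de Finetti's theorem, they are i.i.d. and independent of the past. This proves the Markov property.

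Suppose that two such processes share the atom $q$, with excursion laws $p$ and $p'$. They have the same bridge laws from $q$ to $q$. Compare powers of excursions whose total length is a common multiple of their lengths. This shows that $p$ and $p'$ have the same support, and that $p(u)=\kappa^{|u|}p'(u)$ for a constant $\kappa$. Both laws sum to one, so $\kappa=1$ and the processes agree.

**(b)** The variable $Y_0$ is a function of the past and a function of the future. If it has no atoms, its finite quantizations have unbounded entropy, and the mutual information is infinite.

**(c)** If $Y_0$ is a function of $V_0$, apply (a). Otherwise let $j$ be the first coordinate of $Y_0$ that is not a function of $V_0$. By triangularity, $Y_{t+1,j}-Y_{t,j}=\varphi(X_t)$ for some edge weights $\varphi$. Their partial sums equal $Y_{n,j}-Y_{0,j}$ and are tight.

The used edges form a strongly connected graph. If $\varphi$ summed to zero on all its cycles, we would have $\varphi(X_t)=\psi(V_{t+1})-\psi(V_t)$ for some $\psi$. Then $Y_{t,j}-\psi(V_t)$ would be invariant, hence constant, contrary to the choice of $j$. ∎

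## Appendix D: Continued Proof of Theorem 4

### Size $o(n^6)$ Forces Class at Most Two

Let $\gamma_1\supseteq\gamma_2\supseteq\cdots$ be the lower central series of $\Gamma$, and suppose that $\gamma_3\ne1$. Since $\Gamma$ is torsion-free and nilpotent, $\gamma_3/\gamma_4$ is infinite. Closed paths at the base vertex generate $\Gamma$, so there are such paths $a,b,c$ for which $[[a,b],c]$ has infinite order modulo $\gamma_4$. After taking powers, they have equal length. It follows that $[a,b]$ has infinite order modulo $\gamma_3$, and that $ab^{-1}$ has infinite order modulo $\gamma_2$.

Consider the following pairs of parallel paths, which we call levels 1, 2 and 3. They are the words of Mal'cev's semigroup identities.
$$(a^k,\ b^k),\qquad(a^kb^k,\ b^ka^k),\qquad(a^kb^kc^{\epsilon k}b^ka^k,\ \ b^ka^kc^{\epsilon k}a^kb^k).$$
At level $j$, the quotient of the two labels lies in $\gamma_j$. Its image in $\gamma_j/\gamma_{j+1}$, written additively, is $k^j\xi_j$, where
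$$\xi_1=a-b,\qquad\xi_2=[a,b],\qquad\xi_3=[[a,b],\,a+b+\epsilon c].$$
Choose $\epsilon\in\{0,1\}$ so that $\xi_3$ has infinite order.

For each $j$ and each power of two $k\le n$, create $2^j-1$ slots, each to be filled with one member of the corresponding pair. Concatenating all slots gives paths of a common length $\Theta(n)$. By expansion in base $2^j$, the choices at level $j$ produce at least $n^j$ distinct multiples of $\xi_j$. Fix one choice for each multiple.

Distinct triples of choices give distinct labels, as one sees modulo $\gamma_{j+1}$ at the first level $j$ where they differ. There are thus at least $n^6$ classes of paths of length $\Theta(n)$, which contradicts $N(n)=o(n^6)$.

In the second case of Theorem 4(a), replace $T$ by the list of all pattern counts of order at most two. By Section 2, its loop group on $G$ itself is torsion-free of class at most two. The arguments of Appendix B then apply without a cover.

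### Class at Most Two Forces a Markov Chain

Let $X$ be stationary, ergodic and $T$-exchangeable. Restrict the graph to the set $E$ of edges of positive probability and apply Lemma 6 again. The new loop group embeds in the old one, so it is still torsion-free of class at most two. Let $p\in\mathbb R^E$ be the vector of edge frequencies. It is a strictly positive circulation.

The subgroup $K=[\Gamma,\Gamma]$ is central, so it is equivariant and contained in $H$. We prove the following claim.

> For every nonzero character $\lambda$ of $K$, there are $c>0$ and $s$ such that, for infinitely many $n$, some move on $[s,s+n)$ lies in $K$ and has $\lambda(d)\ge cn^2$.

Define an alternating bilinear form on $\mathbb R^E$ by $\omega(e,e')=\lambda([\rho(e),\rho(e')])$, and put
$$q(w)=\sum_{i<j}\omega(w_i,w_j).$$
If $w$ and $w'$ have the same edge counts, successive transpositions show that $\rho(w)\rho(w')^{-1}\in K$ and that its $\lambda$-value is $(q(w)-q(w'))/2$.

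Fix a visit $s$ to the base vertex, and let $s+n$ range over later visits. The edge counts of initial segments of length $i$ are $ip+o(i)$. Since $\omega(p,p)=0$, summation by parts gives $q(x_{[s,s+n)})=o(n^2)$.

Identify closed paths at the base vertex with their count vectors. Since $\lambda\ne0$, two of them satisfy $\omega(c_1,c_2)\ne0$. For small $\varepsilon$, the circulation $p-\varepsilon(c_1+c_2)$ is strictly positive. It is a convex combination of strictly positive rational circulations, and each of these is a multiple of the count vector of an Euler tour. Hence $p=\sum_i\alpha_ic_i$ for finitely many closed paths $c_i$, including $c_1$ and $c_2$, with all $\alpha_i>0$.

The sum $\sum_{i<j}\alpha_i\alpha_j\omega(c_i,c_j)$ changes when $c_1$ and $c_2$ are exchanged, and it changes sign when the list is reversed. We can therefore reorder the list so that the sum equals some $\eta>0$.

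For small $\delta>0$, concatenate the paths $c_i^{\lfloor(1-\delta)\alpha_in\rfloor}$ in this order. The edge counts of $x_{[s,s+n)}$ that remain unused are $\delta np+o(n)$. They form a strictly positive integer circulation, so we can append an Euler tour with these counts. The resulting path $w$ has the same counts as $x_{[s,s+n)}$, and
$$q(w)=\bigl(\eta+O(\delta)+o(1)\bigr)n^2.$$
This proves the claim.

The claim shows that $K$ is balanced, so Lemma 10 gives $f=e^{\chi(d)}$ for moves in $K$. The conditional probability of the actual word on $[s,s+n)$ is below $|E|^{-n}n^{-2}$ with probability at most $n^{-2}$. By the Borel–Cantelli lemma, all moves on this interval have $f\le n^2|E|^n$ for large $n$. The claim now forces $\chi=0$.

Thus every move that preserves edge counts has odds 1. The excursion argument of Appendix C, with $V_t$ in place of $Q_t$, shows that $X$ is a Markov chain on the finite graph. The ergodic decomposition in Theorem 2 completes the proof. ∎
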